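\documentclass[12pt]{amsart}
\usepackage{natbib,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fr}{\mathfrak r}
\newcommand{\fs}{\mathfrak s}
\newcommand{\fz}{\mathfrak z}
\newcommand{\shuffle}{\mathbin{\sqcup\!\sqcup}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\res}{res}

\begin{document}

\title[Realizations of Algebraic Chen--Fliess Series]
{On Finite Dimensional Realizations of Algebraic Chen--Fliess Series}
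\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rational generating series have two classical extensions: the algebraic (weighted context-free) series of language theory, and the series of finite Lie rank, which describe finite dimensional nonlinear systems. The first goal of this paper is to determine the intersection of these classes for real series over a finite alphabet. A series is shown to lie in both if and only if it is realized by two bilinear systems in cascade, with coupling and feedthrough gains that are {\em Bessel type} functions of the integrated inputs. Such functions are finite sums of residues of exponentials on algebraic curves. The second goal is to apply this result to polynomial and to symmetric systems. It is shown that an algebraic series with a polynomial state space realization must be rational. Explicit forms are also given for all exchangeable algebraic series, and for all coefficient reversible algebraic series of finite Lie rank.
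\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

An analytic input-output system is described by a noncommutative generating series, and the system has a bilinear realization exactly when this series is rational \citep{F74,F81}. Rationality has been generalized in two directions. In language theory, the linear equations defining a rational series are replaced by polynomial equations. This gives the {\em algebraic} series, which are the weighted version of context-free languages \citep{S62,SS78}. In control theory, linear vector fields are replaced by arbitrary ones. This gives the series of {\em finite Lie rank} \citep{F83}. Those coming from polynomial systems were studied by \citet{C24,C25} under the name {\em shuffle-finite}. They are also the series of weighted basic parallel processes.

The two directions meet in the work of \citet{GV25} on symmetric input-output systems. These authors note that both classes contain the rational series. They then show that the palindromic series $\sum_{n\ge0}x_0^nx_1x_0^n$ is algebraic but has infinite Lie rank, and they realize it with the infinitely many states $\int_0^tJ_n(2\tau)u(\tau)\,d\tau$, where $J_n$ is a Bessel function. This raises the question of which algebraic series do have a finite dimensional realization. The rational series are not the only ones, since every series in one letter has Lie rank at most one. The difficulty is that algebraicity is a condition on the Cauchy product, whereas nonlinear state equations are governed by the shuffle product. Apart from examples, nothing seems to have been recorded about the intersection.

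The first goal of this paper is to answer this question for real series over any finite alphabet. Theorem~\ref{th:main} shows that an algebraic series of finite Lie rank is built from integrators, two bilinear systems in cascade, and static gains that generalize the $J_n$. Conversely, every such system has an algebraic generating series. The proof draws on two earlier works from outside of control theory. \citet{M21} described the generating functions of bounded languages defined by grammars over the field with two elements. A uniform version of that argument in characteristic zero supplies a partial differential equation for the response to piecewise constant inputs. \citet{O78} showed that a Banach--Lie group acting effectively and transitively in finite dimensions is solvable up to finite codimension. This is the starting point for the analysis of the Lie algebra of the system.

The second goal is to describe what remains under additional hypotheses. Theorem~\ref{th:poly} shows that an algebraic series with a polynomial realization is rational. In the terminology of automata theory, a series recognized both by a weighted context-free grammar and by a weighted basic parallel process, with real weights, is recognized by a weighted finite automaton. Theorem~\ref{th:sym} treats two of the symmetries considered by \citet{GV25}. It shows that coefficient reversibility removes the second stage of the cascade, and it identifies all exchangeable algebraic series.

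Section~\ref{sec:prelim} fixes the notation and states the results taken from the literature. Section~\ref{sec:main} presents the main theorem and proves sufficiency. Necessity is proved in Section~\ref{sec:nec}, with one technical lemma deferred to the appendix. The applications are in Section~\ref{sec:app}, and the last section gives the conclusions.

\section{Preliminaries}\label{sec:prelim}

Let $X=\{x_0,\ldots,x_m\}$, and let $X^*$ be the set of words over $X$, including the empty word $\emptyset$. The coefficient of $\eta$ in a series $c$ is $(c,\eta)$, and this notation is extended linearly to polynomials. Juxtaposition denotes the Cauchy product, $\shuffle$ denotes the shuffle product, and $d^*=\sum_{n\geq0}d^n$ when $(d,\emptyset)=0$. Writing each word backwards turns $c$ into $\tilde c$. A series is {\em coefficient reversible} if $\tilde c=c$. It is {\em exchangeable} if $(c,\eta)$ is unchanged by every permutation of the letters of $\eta$.

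The main theorems concern real series, but the proofs are carried out over $\C$. The ranks defined below are unaffected by this change. The real and imaginary parts of a complex rational or algebraic series are, respectively, rational or algebraic over $\R$, as is seen by splitting the defining equations.

\subsection{Chen--Fliess series}

Set $u_0=1$, $E_\emptyset[u]=1$, and $E_{x_i\eta}[u](t)=\int_0^tu_i(\tau)E_\eta[u](\tau)\,d\tau$. The Chen--Fliess series of $c$ is $F_c=\sum_\eta(c,\eta)E_\eta$. It converges for all locally integrable inputs if
\begin{equation}\label{eq:growth}
|(c,\eta)|\le KM^{|\eta|},\qquad\eta\in X^*,
\end{equation}
for some $K,M>0$. One has $F_{c\shuffle d}=F_cF_d$ and $F_{x_id}=\int u_iF_d$. The system $\dot z=\sum_{i=0}^mg_i(z)u_i$, $z(0)=z_0$, $y=h(z)$ has the generating series
\begin{equation}\label{eq:lie}
(c,x_{i_k}\cdots x_{i_1})=L_{g_{i_1}}\cdots L_{g_{i_k}}h(z_0),
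\end{equation}
and it is then called a {\em realization} of $c$ \citep{F81}.

\subsection{The Hankel module}

A polynomial $a$ acts on a series $d$ by $(a\cdot d,\eta)=(d,\eta a)$. The left module
\[
V=\C\langle X\rangle\cdot c
\]
is the range of the Hankel mapping of $c$. Let $\cA$ and $\fl$ be the images in $\operatorname{End}(V)$ of $\C\langle X\rangle$ and of the free Lie algebra over $X$. The dot is omitted when an element of $\cA$ acts on $V$. The series $c$ is rational if and only if $\dim V<\infty$ \citep{F74}. Its {\em Lie rank} is $\dim\fl c$, which is finite if and only if $c$ has a possibly formal finite dimensional realization \citep{F83}.

Let $\cO$ be the space of functionals $d\mapsto(d,a)$ on $V$, where $a\in\C\langle X\rangle$. It separates the points of $V$. Under composition it is a right $\cA$-module generated by $\varepsilon:d\mapsto(d,\emptyset)$. For any functional $\psi$ on $V$, define the series $c_\psi$ by $(c_\psi,\eta)=\psi(\eta\cdot c)$. In particular, $c_\varepsilon=c$.

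\begin{lemma}\label{le:noeth}
Suppose that $c$ has finite Lie rank. Then $V$ is a Noetherian module. For each $v\in V$ and $k\geq 0$, the products of at most $k$ elements of $\fl$ map $v$ into a finite dimensional space.
\end{lemma}

\begin{proof}
Let $y_1,\ldots,y_n$ span a complement of the subalgebra $\{q\in\fl:qc=0\}$. Let $V^{(k)}$ be spanned by the products of at most $k$ elements of $\fl$ applied to $c$. By the Poincar\'e--Birkhoff--Witt (PBW) theorem, $V^{(k)}$ is spanned by the vectors $y_1^{k_1}\cdots y_n^{k_n}c$ with $\sum k_i\le k$. This gives the second claim. The associated graded module is cyclic over a polynomial ring in $n$ variables, which gives the first.
\end{proof}

The following standard fact will also be used. Over a finitely generated algebra, a submodule of finite codimension in a finitely generated module is finitely generated. Consequently, a product of ideals of finite codimension has finite codimension.

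\subsection{Algebraic series}

A system $Z_j=P_j(X,Z)$, $j=1,\ldots,n$, of noncommutative polynomial equations is {\em proper} if no $P_j$ has a constant term or a term that is a scalar multiple of a single unknown. It has a unique solution in series without constant term. A series is {\em algebraic} if, up to its constant term, it is a component of such a solution.

\begin{lemma}\label{le:alg}
The following statements hold.
\begin{enumerate}
\item[(a)] The algebraic series form an algebra under the Cauchy product which contains the rational series.
\item[(b)] A series in one letter $t$ is algebraic if and only if it is algebraic over $\C(t)$.
\item[(c)] Let $d$ be algebraic over an alphabet $Y$, let $\mu$ be a morphism from $X^*$ to square matrices over $\C\langle Y\rangle$, and let $a$ and $b$ be a row and a column over $\C\langle Y\rangle$. Then $\sum_\eta(d,a\mu(\eta)b)\,\eta$ is algebraic.
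\item[(d)] Every algebraic series satisfies \eqref{eq:growth}.
\end{enumerate}
\end{lemma}

Parts (a) and (b) are classical; see \citet{SS78} for the general theory. Parts (c) and (d) follow directly from the theorem of \citet{J75}, also stated by \citet[Theorem~3.3]{KR14}. It says that $d$ is algebraic exactly when, for nonempty $\eta$, $(d,\eta)$ is a fixed coefficient of a fixed entry of $\nu(\eta)$, where $\nu$ is a morphism to matrices over the group algebra of a free group. Taking $\mu(x_i)=N_i+x_iI$ in (c) shows that the shuffle product of a rational and an algebraic series is algebraic.

\subsection{Banach algebras and Banach--Lie groups}

An element $q$ of a normed algebra is {\em quasinilpotent} if $\|q^n\|^{1/n}\to0$. The first result below is the Kleinecke--Shirokov theorem.

\begin{theorem}[\citealp{K57}]\label{th:KS}
If $[a,[a,b]]=0$ in a Banach algebra, then $[a,b]$ is quasinilpotent.
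\end{theorem}

\begin{theorem}[\citealp{O78}; see also \citealp{N06}]\label{th:omori}
If a connected Banach--Lie group acts smoothly, effectively and transitively on a finite dimensional manifold, then its Lie algebra has a solvable ideal of finite codimension.
\end{theorem}

\section{Algebraic series of finite Lie rank}\label{sec:main}

Let $\K$ be the algebraic closure of $\C(s)$ in the field of Puiseux series in $1/s$. For $f\in\K$, let $\res f$ be the coefficient of $s^{-1}$.

\begin{definition}
A function of {\bf Bessel type} is a finite sum of functions
\[
\Phi(\zeta_0,\ldots,\zeta_m)=\res\Big(\gamma\,\exp\sum_{i=0}^m\chi_i\zeta_i\Big),\qquad \gamma,\chi_0,\ldots,\chi_m\in\K,
\]
where $\res$ is applied to each Taylor coefficient in $\zeta$. A series of Bessel type is a finite sum of the corresponding series
\begin{equation}\label{eq:bessel}
(e,x_{i_1}\cdots x_{i_k})=\res(\gamma\chi_{i_1}\cdots\chi_{i_k}).
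\end{equation}
\end{definition}

The series \eqref{eq:bessel} is exchangeable, and $F_e[u](t)=\Phi(\zeta(t))$ with $\zeta_i(t)=\int_0^tu_i$. The class is closed under complex conjugation of the coefficients, and hence under taking real and imaginary parts.

\begin{example}
The choice $\gamma=1/s$ with constant $\chi_i$ gives the exponentials, including the constant $1$. The choice $\gamma=s^{-n-1}$, $\chi_0=s-1/s$, with the other $\chi_i$ zero, gives $J_n(2\zeta_0)$. For $m=1$, the choice $\gamma=\chi_1=1/s$, $\chi_0=s$ gives $I_0(2\sqrt{\zeta_0\zeta_1})$. Its series is the sum of all words having equally many $x_0$'s and $x_1$'s.
\end{example}

\begin{lemma}\label{le:bessel}
Every series of Bessel type is algebraic. In particular, every function of Bessel type is entire.
\end{lemma}

\begin{proof}
Consider \eqref{eq:bessel}. By Noether normalization, the one dimensional domain $\C[s,\chi_0,\ldots,\chi_m]$ contains an element $p$ such that it is free over $\C[p]$ with a finite basis $b_1,\ldots,b_k$. Let $d_l=\sum_n\res(\gamma b_lp^n)t^n$. Substitute $s=\sigma^\nu$ so that $p$ and $\gamma b_l$ become meromorphic at $\sigma=\infty$. For large $R$ and small $t\neq0$,
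\[
d_l(t)=\frac1{2\pi i}\oint_{|\sigma|=R}\frac{\gamma b_l\,\sigma^{\nu-1}}{1-tp}\,d\sigma .
\]
The poles outside the circle are $\infty$, where the residue is rational in $t$, and finitely many roots of $p=1/t$, where the residues are algebraic in $t$. So $d_l$ is algebraic.

Let $\mu(x_i)$ be the matrix of multiplication by $\chi_i$ in the given basis, and let $b$ be the coordinate column of $1$, in both cases with $t$ written for $p$. Then $(e,\eta)=\sum_l(d_l,(\mu(\eta)b)_l)$, and Lemma~\ref{le:alg} applies.
\end{proof}

The main result can now be stated.

\begin{theorem}\label{th:main}
For $c\in\R\langle\langle X\rangle\rangle$ the following are equivalent.
\begin{enumerate}
\item[(i)] $c$ is algebraic and has finite Lie rank.
\item[(ii)] $c=\sum_jr_j(r_j'\shuffle e_j)$, where the sum is finite, $r_j$ and $r_j'$ are real rational series, and the $e_j$ are real series of Bessel type.
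\item[(iii)] $c$ has a finite dimensional realization
\begin{equation}\label{eq:normal}
\begin{aligned}
\dot\zeta_i&=u_i,\quad i=0,\ldots,m, & \zeta(0)&=0,\\
\dot\xi&=\textstyle\sum_{i=0}^mN_i\xi\,u_i, & \xi(0)&=\xi_0,\\
\dot z&=\textstyle\sum_{i=0}^m\big(A_iz+B_i(\zeta)\xi\big)u_i,\quad & z(0)&=0,\\
y&=Cz+D(\zeta)\xi,
\end{aligned}
\end{equation}
where $N_i,A_i,C$ are constant real matrices, and the entries of $B_i$ and $D$ are real functions of Bessel type.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof that (ii) and (iii) are equivalent and imply (i)]
The components of $\xi$ have rational generating series, and any finite family of rational series can be included among them. The components of $B_i(\zeta)\xi$ and $D(\zeta)\xi$ therefore have as their generating series arbitrary finite sums of terms $r'\shuffle e$. If $d_i$ is the series of $B_i(\zeta)\xi$, then that of $z$ is $(\sum_i A_ix_i)^*\sum_ix_id_i$. Thus (iii) implies (ii).

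Conversely, a rational series has the form $r=C(\sum_i A_ix_i)^*b$, and then
\[
rd=Cb\,d+C\Big(\sum_iA_ix_i\Big)^*\sum_ix_iA_ib\,d .
\]
With $d=r'\shuffle e$ this is the series of a system \eqref{eq:normal}. Parallel connection gives (iii). Finally, (ii) implies that $c$ is algebraic by Lemmas~\ref{le:alg} and~\ref{le:bessel}, and (iii) implies that its Lie rank is finite.
\end{proof}

\begin{example}
Let $e$ be the series of $J_0(2\zeta_0)$ and $c=x_1e$. Then $F_c[u](t)=\int_0^tJ_0(2\tau)u_1(\tau)\,d\tau$ is the first state of the realization given by \citet{GV25}. By (ii), $c$ is algebraic of finite Lie rank. Observe that
\[
\big(c,(\ad x_0)^k(x_1)\,x_0^n\big)=(-1)^k(e,x_0^{n+k}).
\]
As $e=(1+4x_0^2)^{-1/2}$ is not rational, these sequences in $n$ are linearly independent, and $\fl$ is infinite dimensional. The equations for $\zeta$ and $\xi$ alone generate a finite dimensional Lie algebra. So the state $z$ in \eqref{eq:normal} cannot be omitted in general.
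\end{example}

\section{Necessity of the cascade form}\label{sec:nec}

Throughout this section $c$ is algebraic and has finite Lie rank. The main step is to show that $\fl$ acts on $V$, modulo a finite dimensional submodule, through a finite dimensional Lie algebra. This submodule accounts for $z$ in \eqref{eq:normal}, and the quotient accounts for $\zeta$ and $\xi$.

\subsection{Separable responses}

A power series in commuting variables $t_1,\ldots,t_k$ is {\em separable} if it is a finite sum of products $f_1(t_1)\cdots f_k(t_k)$. Let $\cS$ be the ring of such sums in which every $f_i$ is algebraic. The next proof follows the method of \citet{M21}. The essential point here is that $P$ does not depend on the $a_i$.

\begin{lemma}\label{le:pde}
Given $p_1,\ldots,p_k\in\C\langle X\rangle$, there is a nonzero commutative polynomial $P$ with the following property. For all $a_0,\ldots,a_k\in\C\langle X\rangle$, put
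\[
G=\sum_{n\in\mathbb N^k}(c,a_0p_1^{n_1}a_1\cdots p_k^{n_k}a_k)\,t^n,\qquad
H=(c,a_0e^{t_1p_1}a_1\cdots e^{t_kp_k}a_k).
\]
Then $G$ is algebraic over $\C(t_1,\ldots,t_k)$, and $P(\partial_1,\ldots,\partial_k)H$ is separable.
\end{lemma}

\begin{proof}
Adjoin new letters standing for $p_1,\ldots,p_k$ and for $1$. The resulting series is algebraic by Lemma~\ref{le:alg}(c). By linearity, one may therefore assume that the $p_i$ are letters and the $a_i$ are nonempty words. After adding unknowns, the defining system takes the form $Z=\Lambda+B(Z,Z)$, where $\Lambda$ is linear in the letters and $B$ is bilinear with constant coefficients.

Take a directed path with vertices $0,\ldots,N$ whose edges spell $a_0a_1\cdots a_k$. At the vertex between $a_{i-1}$ and $a_i$, attach a loop with label $p_i$ and weight $t_i$. Let $G_{\alpha\beta}$ be the sum over all walks from $\alpha$ to $\beta$ of the weight of the walk times the coefficient of its label in $Z$. Then $G$ is a component of $G_{0N}$. If $\alpha$ has no loop, then $G_{\alpha\alpha}=0$. If it carries the $i$-th loop, then $G_{\alpha\alpha}$ is a vector of algebraic series in $t_i$, which vanishes at $0$ and does not depend on $a_0,\ldots,a_k$. For $\alpha<\beta$, cutting each walk in two gives
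\[
G_{\alpha\beta}-B(G_{\alpha\alpha},G_{\alpha\beta})-B(G_{\alpha\beta},G_{\beta\beta})
=\Lambda_{\alpha\beta}+\sum_{\alpha<\kappa<\beta}B(G_{\alpha\kappa},G_{\kappa\beta}),
\]
with $\Lambda_{\alpha\beta}$ constant. The determinant $\Delta_{\alpha\beta}$ of this linear system for $G_{\alpha\beta}$ lies in $\cS$ and has constant term $1$. By Cramer's rule and induction on $\beta-\alpha$, the vector
\[
G_{\alpha\beta}\prod_{\alpha\le\alpha'<\beta'\le\beta}\Delta_{\alpha'\beta'}
\]
has entries in $\cS$. Now $\Delta_{\alpha\beta}$ is a unit of $\cS$ unless both vertices carry loops. Hence $\Delta G\in\cS$, where $\Delta$ is the product over the pairs of loop vertices. This product does not depend on the $a_i$. As $\Delta$ is a nonzero element of the domain $\cS$ and is algebraic over $\C[t]$, it divides a nonzero $Q\in\C[t]$ in $\cS$. Thus $QG\in\cS$, and $G$ is algebraic.

Let $\delta=\deg Q$ and $P(s_1,\ldots,s_k)=(s_1\cdots s_k)^\delta Q(1/s_1,\ldots,1/s_k)$. Then $(\partial^nP(\partial)H)(0)$ is the coefficient of $\prod_it_i^{n_i+\delta}$ in $QG$. This is a finite sum of products of functions of the individual $n_i$, so $P(\partial)H$ is separable.
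\end{proof}

\begin{lemma}\label{le:shear}
Let $k\geq2$. If both $H(t_1,\ldots,t_k)$ and $H^\sharp=H(t_1+t_2,t_2,\ldots,t_k)$ are separable, then $f(\partial_1)H=0$ for some nonzero polynomial $f$.
\end{lemma}

\begin{proof}
Expand both series in $t_2,\ldots,t_k$. Their coefficients span a finite dimensional subspace of $\C[[t_1]]$. Let $T$ be the $\C[s]$-module generated by this subspace, with $s$ acting as $\partial_1$. Apply a homomorphism $T\to\C[s]$ to the coefficients of $H$ and of $H^\sharp=e^{t_2\partial_1}H$. The results are polynomials $A$ and $A^\sharp$ in $s$ over $\C[[t_2,\ldots,t_k]]$ with $A^\sharp=e^{t_2s}A$. Hence
\[
A\,\partial_sA^\sharp-A^\sharp\,\partial_sA=t_2AA^\sharp,
\]
and comparing degrees in $s$ gives $A=0$. Since the homomorphism was arbitrary, the coefficients of $H$ lie in the torsion submodule of $T$. This submodule is annihilated by a single nonzero polynomial.
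\end{proof}

For $p\in\fl$, call $v\in V$ {\em $p$-rational} if $\varphi(e^{tp}v)$ is an exponential polynomial for every $\varphi\in\cO$. Equivalently, every $\sum_n\varphi(p^nv)t^n$ is a rational function. The next lemma combines the two hypotheses on $c$.

\begin{lemma}\label{le:ad}
For each $p\in\fl$ there is a nonzero polynomial $\pi_p$ such that $(\pi_p(\ad p)a)v$ is $p$-rational for all $a\in\cA$ and $v\in V$.
\end{lemma}

\begin{proof}
Let $P$ be given by Lemma~\ref{le:pde} for the pair $(p,p)$. Fix $\varphi\in\cO$ and put
\[
H(t,\tau)=\varphi\big(e^{tp}(e^{-\tau\ad p}a)v\big).
\]
The vectors $((\ad p)^ja)v$ span a finite dimensional space by Lemma~\ref{le:noeth}, so $H$ is separable. On the other hand, $H(t_1+t_2,t_2)=\varphi(e^{t_1p}ae^{t_2p}v)$. Thus $P(\partial_t,\partial_t+\partial_\tau)H$ satisfies the hypothesis of Lemma~\ref{le:shear}, and it is annihilated by some nonzero $f(\partial_t)$.

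Factor $P(s,s+\sigma)=\pi(\sigma)P_1(s,\sigma)$ so that $P_1(s,\lambda)\not\equiv0$ for every $\lambda\in\C$. Let $T$ be the quotient of $\C[[t]]$ by the exponential polynomials, which is torsion free over $\C[\partial_t]$. Let $(s,\sigma)$ act as $(\partial_t,\partial_\tau)$. The module $T\otimes\C[[\tau]]$ is a union of finite direct sums of modules $\C[s,\sigma]$ and $\C[s,\sigma]/(\sigma-\lambda)^j$. On each of these, $f(s)P_1(s,\sigma)$ acts injectively. Hence $\pi(\partial_\tau)H$ has zero image in $T\otimes\C[[\tau]]$. Setting $\tau=0$ proves the claim with $\pi_p(\sigma)=\pi(-\sigma)$.
\end{proof}

\subsection{The Lie algebra of the system}

By Lemma~\ref{le:alg}(d), $\|d\|=\sup_\eta|(d,\eta)|M^{-|\eta|}$ is a norm on $V$. Every element of $\cA$ and of $\cO$ is bounded in this norm. Call an ideal $\fn$ of $\fl$ {\em operator nilpotent} if all sufficiently long products of its elements vanish in $\cA$. In that case $\cA\fn=\fn\cA$ is a nilpotent ideal of $\cA$. The next lemma is proved in Appendix~\ref{app}.

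\begin{lemma}\label{le:nil}
An ideal of $\fl$ consisting of quasinilpotent elements is operator nilpotent.
\end{lemma}

\begin{theorem}\label{th:lie}
There are an ideal $\fn$ of $\fl$ and a nilpotent ideal $J\supset\fn$ of $\cA$ with the following properties. The Lie algebra $\fl/\fn=\fs\oplus\fz$ is finite dimensional, with $\fs$ semisimple and $\fz$ central. The image of $\fs$ generates a finite dimensional subalgebra of $\cA/J$.
\end{theorem}

\begin{proof}
Let $\mathcal B$ and $\bar\fl$ be the closures of $\cA$ and $\fl$ among the bounded operators on the completion of $V$. Let $\mathcal G$ be the connected Banach--Lie group of operators with Lie algebra $\bar\fl$. Since $\bar\fl c=\fl c$, the orbit map $g\mapsto gc$ has constant finite rank. So the stabilizer $\mathcal G_c$ is a Lie subgroup of finite codimension, and $\mathcal G/\mathcal G_c$ is a finite dimensional manifold. The action on it is effective because the closed span of $\mathcal Gc$ contains $V$. Theorem~\ref{th:omori} gives a real solvable ideal $\fr_0$ of finite codimension in $\bar\fl$. Then $(\fr_0+i\fr_0)\cap\fl$ is a solvable ideal of finite codimension in $\fl$.

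Let $\fn$ be the sum of all operator nilpotent ideals. Its elements are nilpotent. By Lemma~\ref{le:nil}, $\fn$ is operator nilpotent and contains every ideal consisting of quasinilpotent elements. The closure $\bar J$ of $\cA\fn$ is a nilpotent ideal of $\mathcal B$, so passing to $\mathcal B/\bar J$ does not change spectra. Put $J=\cA\cap\bar J$. For any ideals $I,I'$ of $\fl$,
\begin{equation}\label{eq:KS}
[I,[I,I']]\subset\fn\quad\Longrightarrow\quad[I,I']\subset\fn .
\end{equation}
Indeed, the image of $[I,I']$ in $\mathcal B/\bar J$ is then commutative, and it is spanned by quasinilpotent elements by Theorem~\ref{th:KS}. So every element of the ideal $[I,I']$ is quasinilpotent.

Next, $[\fr,\fl]\subset\fn$ for every solvable ideal $\fr$. By induction on the derived length, one may assume that $[[\fr,\fr],\fl]\subset\fn$. Then \eqref{eq:KS} with $I=I'=\fr$ gives $[\fr,\fr]\subset\fn$. A second application with $I=\fr$ and $I'=\fl$ gives the claim.

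It follows that the center of $\fl/\fn$ has finite codimension, so the derived algebra of $\fl/\fn$ is finite dimensional. As $\fl$ is spanned by $[\fl,\fl]$ and the letters, $\fl/\fn$ is finite dimensional. The preimage of its radical is solvable, so this radical is central. Hence $\fl/\fn=\fs\oplus\fz$.

Finally, $\fs$ has a basis of conjugates of root vectors. Each such element $q$ satisfies $[q',q]=q$ for some $q'\in\fs$. In $\mathcal B/\bar J$, the relation $[q',q^n]=nq^n$ forces $q^n=0$ for $n>2\|q'\|$. The last assertion now follows from the PBW theorem.
\end{proof}

\subsection{Reduction to a finite dimensional Lie algebra}

Let $W$ be a submodule of $V$. By Lemma~\ref{le:noeth}, it has a largest finite dimensional submodule $W_f$. The quotient $\overline W=W/W_f$ has no nonzero finite dimensional submodule. Let $\cO_W$ be the space of functionals on $\overline W$ induced by those $\varphi\in\cO$ that vanish on $W_f$. It separates the points of $\overline W$. It is a finitely generated right module, since these $\varphi$ form a submodule of finite codimension in $\cO$. Call $p\in\fl$ {\em regular} for $W$ if both $\overline W$ and $\cO_W$ are finitely generated over $\C[p]$.

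\begin{lemma}\label{le:curve}
Suppose that $\fl$ has finite dimensional image in $\operatorname{End}(\overline W)$. Then the elements regular for $W$ span $\fl$. For each such $p$, the module $\overline W$ is free over the polynomial ring in $p$, and every $p$-rational vector in $W$ lies in $W_f$.
\end{lemma}

\begin{proof}
The enveloping algebra of a finite dimensional Lie algebra is Noetherian, so $\overline W$ and $\cO_W$ are Noetherian. Let $O_j\subset\cO_W$ be the annihilator of $J^j\overline W$, and let $W_j\subset\overline W$ be the annihilator of $O_j$. These are finite filtrations with $O_{j+1}J\subset O_j$ and $JW_j\subset W_{j+1}$. The $\cA/J$-modules
\[
Y=O_{j+1}/O_j,\qquad Z=W_j/W_{j+1}
\]
are paired nondegenerately on both sides. By Theorem~\ref{th:lie}, they are finitely generated over the symmetric algebra $S$ of $\fz$. They have the same annihilator $I$ in $S$.

The assertion is that $S/I$ has Krull dimension $k\le1$. Suppose that $k\geq2$. By Noether normalization, there are $k$ elements of $\fz$ that are algebraically independent modulo $I$ and over which $S/I$ is finite. Lift them to $p_1,\ldots,p_k\in\fl$. For $\varphi\in O_{j+1}$ and $v\in W_j$, put
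\[
H=\varphi(e^{t_1p_1}\cdots e^{t_kp_k}v).
\]
The value $\varphi(av)$ depends only on $a$ modulo $J$, and the $p_i$ commute modulo $J$. Hence $H^\sharp$ is the same expression formed with $p_1,p_1+p_2,p_3,\ldots,p_k$. Apply Lemma~\ref{le:pde} to both tuples and multiply the two differential operators, written in the same variables. This gives $Q\neq0$ such that $Q(\partial)H$ and $(Q(\partial)H)^\sharp$ are separable. By Lemma~\ref{le:shear}, $Q_1(\partial)H=0$ for some $Q_1\neq0$. That is,
\[
\varphi\big(Q_1(p_1,\ldots,p_k)\,p_1^{n_1}\cdots p_k^{n_k}v\big)=0\quad\text{for all }n_1,\ldots,n_k.
\]
Let $\varphi$ and $v$ run through finite generating sets of $Y$ and $Z$ over $\C[p_1,\ldots,p_k]$. The product of the resulting polynomials $Q_1$ lies in $I$, a contradiction.

Thus $S/I$ is finite over $\C[p_\fz]$ whenever the linear form $p_\fz\in\fz$ vanishes at none of the finitely many points at infinity of the zero set of $I$. Let $p\in\fl$ have class $p_\fs+p_\fz$ in $\fl/\fn$, with $p_\fz$ of this kind. In $\cA/J$, the element $p_\fs$ commutes with $p$ and satisfies a polynomial equation over $\C$. So $Y$ and $Z$ are finitely generated over $\C[p]$. Applying this to every $j$ shows that all $p$ outside a finite union of proper subspaces are regular. These elements span $\fl$.

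Now let $p$ be regular. The $p$-torsion submodule $T$ of $\overline W$ is finite dimensional. The span of $\fl T$ is finite dimensional and stable under $p$, so it lies in $T$. Hence $T$ is an $\cA$-submodule, $T=0$, and $\overline W$ is free. Finally, let $v\in W$ be $p$-rational, and let $\varphi_1,\ldots,\varphi_\nu$ generate $\cO_W$ over $\C[p]$. One nonzero $f(\partial_t)$ annihilates all the $\varphi_i(e^{tp}v)$. Then $f(p)v$ is zero in $\overline W$, and therefore so is $v$.
\end{proof}

\begin{theorem}\label{th:findim}
The image of $\fl$ in $\operatorname{End}(V/V_f)$ is finite dimensional.
\end{theorem}

\begin{proof}
The corresponding statement is proved for $W=J^jV$ by descending induction on $j$. It is trivial when $W=0$. Assume that it holds for $W'=JW$, and let $p$ be regular for $W'$. If $q\in\fn$ and $v\in W$, then $(\pi_p(\ad p)q)v$ lies in $W'$, and it is $p$-rational by Lemma~\ref{le:ad}. By Lemma~\ref{le:curve} it lies in $W'_f\subset W_f$. Thus $\pi_p(\ad p)$ annihilates the image $\fn_W$ of $\fn$ in $\operatorname{End}(\overline W)$.

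Let $v_1,\ldots,v_\nu$ generate $\overline W$. By Lemma~\ref{le:noeth}, the subalgebra of $\fl$ annihilating them has finite codimension. Choose $p_1,\ldots,p_k$, regular for $W'$, that span a complement. By the PBW theorem, the vectors $p_1^{n_1}\cdots p_k^{n_k}v_l$ span $\overline W$. Commuting $q\in\fn_W$ past these monomials shows that $q=0$ as soon as all the vectors
\[
\big((\ad p_k)^{j_k}\cdots(\ad p_1)^{j_1}q\big)v_l
\]
vanish. By the previous paragraph, only the indices $j_i<\deg\pi_{p_i}$ are needed. Each of these vectors lies in the finite dimensional space $\fl v_l$. So $\fn_W$ is finite dimensional. Since $\fl/\fn$ is also finite dimensional, the induction is complete.
\end{proof}

\subsection{A residue representation}

By Theorem~\ref{th:findim} and Lemma~\ref{le:curve}, one can fix $p$ regular for $V$ and write
\begin{equation}\label{eq:split}
V=V_f\oplus\C[p]v_1\oplus\cdots\oplus\C[p]v_k,
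\end{equation}
where the last $k$ summands are free.

\begin{lemma}\label{le:res}
Let $\psi$ be a functional on $V$ that vanishes on $V_f$, and suppose that each $\gamma_l=\sum_n\psi(p^nv_l)s^{-n-1}$ lies in $\K$. Then $c_\psi$ is a finite sum $\sum_jr_j\shuffle e_j$, where the $e_j$ are of Bessel type, and the $r_j$ are matrix coefficients of finite dimensional complex representations of $\fl$. In particular, the $r_j$ are rational.
\end{lemma}

\begin{proof}
Let $\lambda_l:\overline V\to\C[s]$ be the coordinates in the basis $v_1,\ldots,v_k$, with $s$ written for $p$. Since $\psi(f(p)v_l)=\res(\gamma_lf(s))$ for every polynomial $f$,
\begin{equation}\label{eq:res}
(c_\psi,\eta)=\res\,(d,\eta),\qquad(d,\eta):=\sum_l\gamma_l\,\lambda_l(\eta\cdot c)\in\K.
\end{equation}
Extend the $\lambda_l$ to $\K$-linear functionals on $\overline V\otimes\K$. From $\lambda_lp=s\lambda_l$ it follows that $\lambda_l[p,a]=\lambda_la\,(s-p)$ for $a\in\cA$. By Lemmas~\ref{le:ad} and~\ref{le:curve}, $\pi_p(\ad p)a$ acts as zero on $\overline V$. Hence every $\lambda_la$ vanishes on the range of $\pi_p(s-p)$, which has finite codimension over $\K$. So the $\lambda_la$ span a finite dimensional space over $\K$. Therefore $d$ is a matrix coefficient of a finite dimensional representation of $\fg\otimes\K$, where $\fg$ is the finite dimensional image of $\fl$ in $\operatorname{End}(\overline V)$.

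It remains to remove the dependence of this representation on $s$. The argument is of a familiar kind in the theory of representative functions \citep{H59}. Consider an indecomposable summand $\rho$. Each composition factor is the tensor product of a character $\fg\to\K$ and a representation of the semisimple quotient of $\fg$ \citep[Proposition~9.17]{FH91}, and the latter is defined over $\C$. For $q\in\fg$, the eigenvalues of $\ad q$ lie in $\C$. Grouping the generalized eigenspaces of $\rho(q)$ according to the cosets of $\C$ in $\K$ therefore decomposes $\rho$. So only one coset occurs, and any two of the characters differ by a character with values in $\C$.

Let $\chi$ be one of these characters. All composition factors of $\rho'=\rho-\chi\,\mathrm{Id}$ are then defined over $\C$. A product of their annihilators in the enveloping algebra of $\fg$ annihilates $\rho'$ and has finite codimension. Hence every matrix coefficient of $\rho'$ is a $\K$-linear combination of matrix coefficients of complex representations of $\fg$. Passing from $\rho'$ back to $\rho$ shuffles these coefficients with $(\sum_i\chi(x_i)x_i)^*$. Altogether,
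\[
d=\sum_j r_j\shuffle\gamma_j'\Big(\sum_i\chi_{ji}x_i\Big)^*,\qquad\gamma_j',\chi_{ji}\in\K,
\]
with the $r_j$ as in the statement. Substitution into \eqref{eq:res} proves the lemma.
\end{proof}

\begin{proof}[Proof that (i) implies (ii) in Theorem~\ref{th:main}]
If $\varphi\in\cO$ vanishes on $V_f$, then Lemma~\ref{le:res} applies to it by Lemma~\ref{le:pde}. These $\varphi$ form a submodule of finite codimension in $\cO$. Let $\varphi_1,\ldots,\varphi_\nu$ span a complement, and let $Z$ be the column of the series $c_{\varphi_l}$. The identity $c_\varphi=\varphi(c)+\sum_ix_ic_{\varphi x_i}$ gives
\[
Z=Z_0+\sum_ix_i(A_iZ+d_i),\quad\text{so that}\quad Z=\Big(\sum_iA_ix_i\Big)^*\Big(Z_0+\sum_ix_id_i\Big).
\]
Here $Z_0$ and the $A_i$ are constant, and the entries of the $d_i$ have the form in Lemma~\ref{le:res}. The series $c=c_\varepsilon$ is a linear combination of the entries of $Z$ plus one more series of that form. This proves (ii) with complex series. Taking real parts completes the proof.
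\end{proof}

\section{Polynomial systems and symmetric systems}\label{sec:app}

\subsection{Polynomial realizations}

A realization is {\em polynomial} if the vector fields $g_i$ and the output map $h$ are polynomial. The next theorem says that such a system has an algebraic generating series only if it is input-output equivalent to a bilinear system. The proof uses reduction modulo a prime, a device applied to shuffle algebras by \citet{B08}, for example.

\begin{theorem}\label{th:poly}
A series $c\in\R\langle\langle X\rangle\rangle$ is algebraic and has a polynomial realization if and only if it is rational.
\end{theorem}

\begin{proof}
A rational series is algebraic and has a bilinear realization. For the converse, $c$ has finite Lie rank, so Section~\ref{sec:nec} applies. Fix polynomials $a,p,b$. The series $G=\sum_n(c,ap^nb)t^n$ is algebraic by Lemma~\ref{le:pde}. Let $Q(t,G)=0$ with $Q\in\C[t,y]$ irreducible. Take a finitely generated subring $R\subset\C$ containing the coordinates of $z_0$ and the coefficients of $g_i,h,a,p,b$ and $Q$. By the Bertini--Noether theorem \citep{FJ08}, there is a maximal ideal of $R$ modulo which $Q$ remains irreducible and keeps its degree in $y$. The residue field $\mathbb F$ is finite, say of characteristic $\ell$.

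The ideal of $\mathbb F[z]$ generated by the powers $(z_j-z_{0j})^\ell$ has finite codimension, is stable under every derivation, and vanishes at $z_0$. So the reduction of \eqref{eq:lie} can be computed in the finite dimensional quotient by this ideal. The reduction of $G$ is therefore a rational function. It is also a root of the reduction of $Q$, which forces $\deg_yQ=1$. Hence $G$ itself is rational.

Thus every vector of $V$ is $p$-rational for every $p\in\fl$. Theorem~\ref{th:findim} and Lemma~\ref{le:curve} give $V=V_f$, so $c$ is rational.
\end{proof}

The same conclusion holds whenever $h$ and the components of the $g_i$ lie in a finitely generated algebra of analytic germs at $z_0$ that is closed under partial derivatives. The generators of this algebra then serve as the states of a polynomial realization. This covers models composed from rational, exponential and trigonometric functions, each regular at the point where it is evaluated initially.

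\subsection{Coefficient reversible and exchangeable series}

\begin{theorem}\label{th:sym}
Let $c\in\R\langle\langle X\rangle\rangle$.
\begin{enumerate}
\item[(a)] $c$ is algebraic, coefficient reversible and of finite Lie rank if and only if it is a finite sum $\sum_jr_j\shuffle e_j$, where the $r_j$ are real, rational and coefficient reversible, and the $e_j$ are real and of Bessel type.
\item[(b)] $c$ is algebraic and exchangeable if and only if it is the generating series of a finite sum $\sum_jP_j(\zeta)\Phi_j(\zeta)$, where $\zeta_i=\int_0^tu_i$, the $P_j$ are real polynomials, and the $\Phi_j$ are real functions of Bessel type.
\end{enumerate}
\end{theorem}

\begin{proof}
Reversal is an automorphism of the shuffle algebra that fixes the exchangeable series. So sufficiency in both parts follows from Theorem~\ref{th:main}.

Suppose that $c$ is algebraic, coefficient reversible and of finite Lie rank. Reversal preserves Lie polynomials, and $(c,aqb)=(c,\tilde b\tilde q\tilde a)$. By Lemma~\ref{le:noeth}, $\varphi\fl$ is therefore finite dimensional for every $\varphi\in\cO$. Let
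\[
I=\{a\in\cA:aV\subset V_f\},
\]
and choose $\varphi_1,\ldots,\varphi_\nu\in\cO$ separating the points of $V_f$. The map $q\mapsto(\varphi_lq)_l$ is injective on $\fl\cap I$, so $\fl\cap I$ is finite dimensional. By Theorem~\ref{th:findim}, so is $\fl$. Hence $\cA$ is Noetherian, and $I$ is a finitely generated left ideal. It is annihilated on the left by the annihilator of $V_f$, which has finite codimension. So $I$ is finite dimensional. For $p$ as in \eqref{eq:split}, $\pi_p(\ad p)$ maps $\cA$ into $I$. Thus $\ad p$ satisfies a polynomial equation on all of $\cA$.

Use \eqref{eq:split} to write $\varepsilon=\psi+\psi'$, where $\psi$ vanishes on $V_f$ and $\psi'$ vanishes on the free summands. Lemma~\ref{le:res} applies to $\psi$ because $\psi(p^nv_l)=\varepsilon(p^nv_l)$. The space $\psi'\C[p]$ is finite dimensional, and $\theta ap=(\theta p)a-\theta[p,a]$ for $\theta$ in this space. So $p$ acts on $\psi'\cA$ through the difference of two commuting operators on $\psi'\C[p]\otimes\cA$, each satisfying a polynomial equation. Hence one nonzero $f(p)$ annihilates $\psi'\cA$. As $V/f(p)V$ is finite dimensional, so is $\psi'\cA$. Therefore $c_{\psi'}$ is a matrix coefficient of a finite dimensional representation of $\fl$.

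It follows that $c=\sum_jr_j\shuffle e_j$, with every $r_j$ such a matrix coefficient. Replacing $r_j$ by $(r_j+\tilde r_j)/2$ and taking real parts proves (a).

If $c$ is exchangeable, then it is coefficient reversible, and $\fl$ is abelian of dimension at most $m+1$. So the same decomposition applies, and each $F_{r_j}$ is an exponential polynomial in $\zeta$. The exponentials can be absorbed into the Bessel type factors by adding constants to the $\chi_i$. Taking real parts proves (b).
\end{proof}

\section{Conclusions}

The real algebraic series of finite Lie rank were shown to be exactly the generating series of the cascades \eqref{eq:normal}. The only ingredient in these systems beyond bilinear dynamics is a Bessel type function of the integrated inputs. An algebraic series with a polynomial realization was shown to be rational. Under coefficient reversibility, the second stage of the cascade can be omitted. The realization \eqref{eq:normal} need not be minimal, and no algorithm was given for deciding from a proper algebraic system whether its solution has finite Lie rank.

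\appendix
\section{Ideals of quasinilpotent operators}\label{app}

This appendix proves Lemma~\ref{le:nil}. Here $\fn$ denotes any ideal of $\fl$ consisting of quasinilpotent elements. The idea is to build a triangular realization in which $\fn$ lowers a weighted degree.

\smallskip
{\em Step 1: a chain of subalgebras.}
Let $\fa=\{q\in\fl:qc=0\}$. There are subalgebras
\[
\fa\cap\fn=\fh_0\subset\fh_1\subset\cdots\subset\fh_r=\fn,\qquad[\fa,\fh_j]\subset\fh_j,\quad[\fh_j,\fh_j]\subset\fh_{j-1}.
\]
To construct them, suppose that $\fh_{j-1}\neq\fn$. This subalgebra contains the kernel in $\fn$ of the bounded finite rank map $q\mapsto qc$. So it is closed and of finite codimension in $\fn$. For $q$ in its normalizer $\fh'\subset\fn$, the operator $\ad q$ is quasinilpotent, and hence nilpotent on $\fn/\fh_{j-1}$. By Engel's theorem, $\fh'/\fh_{j-1}$ is nonzero and nilpotent. Take $\fh_j$ to be the preimage of its center. It is stable under $\fa$ because derivations preserving $\fh_{j-1}$ preserve both the normalizer and this center.

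Put $\fa_j=\fa+\fh_j$. These are subalgebras with $\fa_j\cap\fn=\fh_j$ and $\fa_j/\fa_{j-1}\cong\fh_j/\fh_{j-1}$.

\smallskip
{\em Step 2: triangular coordinates.}
Choose a basis $(y_l)$ of a complement of $\fa_r$ in $\fl$, and a basis $(q_{jl})_l$ of a complement of $\fh_{j-1}$ in $\fh_j$. With formal variables $w=(w_l)$ and $z_j=(z_{jl})_l$, define the ordered products
\[
\Gamma_0=\prod_le^{w_ly_l},\qquad\Gamma_j=\prod_le^{z_{jl}q_{jl}},\qquad\Gamma=\Gamma_0\Gamma_r\cdots\Gamma_1.
\]
The claim is that for each $x\in\fl$ there is a formal vector field
\begin{equation}\label{eq:tri}
D_x=\alpha(w)\cdot\partial_w+\sum_{j=1}^r\big(\Lambda_j(w)z_j+b_j(w,z_{j+1},\ldots,z_r)\big)\cdot\partial_{z_j}
\end{equation}
with $x\Gamma c=D_x(\Gamma c)$, and that $\alpha$ and all $\Lambda_j$ vanish when $x\in\fn$.

The series $\Gamma_0^{-1}\partial_{w_l}\Gamma_0\in\fl[[w]]$ has constant term $y_l$. Hence one can write
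\[
x\Gamma_0=\alpha\cdot\partial_w\Gamma_0+\Gamma_0a_r,\qquad a_r\in\fa_r[[w]].
\]
Suppose inductively that $a_j\in\fa_j[[w,z_{j+1},\ldots,z_r]]$ is congruent to $a_r$ modulo $\fn$. Modulo $\fh_{j-1}$,
\[
\Gamma_j^{-1}a_j\Gamma_j\equiv a_j+\sum_lz_{jl}[a_j,q_{jl}],\qquad\Gamma_j^{-1}\partial_{z_{jl}}\Gamma_j\equiv q_{jl}.
\]
Let $b_j$ be the coordinate vector of $a_j$ in $\fa_j/\fa_{j-1}$, and let $\Lambda_j$ be the matrix of $\ad a_j$ on $\fh_j/\fh_{j-1}$. Then
\[
a_j\Gamma_j=(\Lambda_jz_j+b_j)\cdot\partial_{z_j}\Gamma_j+\Gamma_ja_{j-1},
\]
where $a_{j-1}\in\fa_{j-1}[[w,z_j,\ldots,z_r]]$ is again congruent to $a_r$ modulo $\fn$. Since $\fa_j\cap\fn=\fh_j$ acts trivially on $\fh_j/\fh_{j-1}$, the matrix $\Lambda_j$ depends only on $a_j$ modulo $\fn$, and hence only on $w$. The process ends with $a_0c=0$, which gives \eqref{eq:tri}. If $x\in\fn$, then $\alpha=0$ and all $a_j$ have coefficients in $\fn$, so $\Lambda_j=0$.

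The first derivatives of $\Gamma c$ at the origin form a basis of $\fl c$. Hence $D_x$ is unique, it is linear in $x$, and $D_{[x,x']}=[D_{x'},D_x]$. For $\varphi\in\cO$, put $\hat\varphi=\varphi(\Gamma c)$. The map $\varphi\mapsto\hat\varphi$ is injective by the PBW theorem, and
\begin{equation}\label{eq:hat}
\widehat{\varphi x}=D_x\hat\varphi .
\end{equation}

\smallskip
{\em Step 3: polynomial dependence on $z$.}
Let $G(w,z)$ be obtained from $\hat\varphi$ by replacing each exponential $e^{tq}$ in $\Gamma$ with $\sum_nt^nq^n$. By Lemma~\ref{le:pde}, it satisfies a polynomial equation $\sum_{i\le\nu}R_i(w,z)G^i=0$ with $R_\nu\neq0$. Since the $q_{jl}$ are quasinilpotent, $G$ converges for small $w$ and all $z$. If $R_\nu(w,\cdot)\not\equiv0$, then $G(w,\cdot)$ is entire and algebraic, and is therefore a polynomial. The equation bounds its degree by $\max_i\deg R_i$. Such $w$ are dense, so $G$ and $\hat\varphi$ belong to $\C[[w]][z]$.

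Choose elements of $\cO$ whose restrictions to $\fl c$ form a basis of its dual. The Jacobian matrix of the corresponding $\hat\varphi$ is invertible at the origin. By \eqref{eq:hat} and Cramer's rule, the coefficients of each $D_x$ are rational in $z$ over the fraction field of $\C[[w]]$. Hence $b_j$ is a rational function of $z_{j+1},\ldots,z_r$ over this field.

\smallskip
{\em Step 4: a weighted degree.}
Give the variables in $z_j$ a positive integer weight $\delta_j$, give functions of $w$ weight zero, and set $\deg(f/g)=\deg f-\deg g$. Since $X$ is finite, $\delta_r,\ldots,\delta_1$ can be chosen successively so that $\deg b_j<\delta_j$ in each of $D_{x_0},\ldots,D_{x_m}$. A field \eqref{eq:tri} satisfying these inequalities does not raise degrees. The bracket of two such fields $D,D'$ again has the form \eqref{eq:tri}, with $b_j$ replaced by
\[
Db_j'-D'b_j+\Lambda_j'b_j-\Lambda_jb_j',
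\]
which has degree less than $\delta_j$. So the inequalities hold for every $D_x$, $x\in\fl$. When $x\in\fn$, only the $b_j$ are present, and $D_x$ lowers degrees by at least one.

Since $\cO=\varepsilon\cA$, every $\hat\varphi$ is a polynomial in $z$ of degree at most $\deg\hat\varepsilon$. By \eqref{eq:hat}, any product of more than $\deg\hat\varepsilon$ elements of $\fn$ annihilates $\cO$. As $\cO$ separates the points of $V$, such a product is zero. \qed

\end{document}
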